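# Learning Supervised PageRank from the Fewest Labelled Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity bound of Bogolubsky et al. for learning Supervised PageRank is proportional to the number $|Q|$ of labelled search queries. We determine how many of these queries a method has to read. The model has $m$ parameters, damping factor $\alpha$, weights linear in the parameters, and a squared hinge loss averaged over the judged pairs. Let $m\ge3$, $\alpha\le1/2$, and let $\varepsilon$ be below an absolute constant. In the worst case over feasible sets and graphs with at most $p\ge16$ vertices, finding parameters with expected excess loss $\varepsilon$ takes
$$\Theta\big(\min\{|Q|,\ m\min\{1/\alpha,\ln p\}/\varepsilon^2\}\big)$$
queries. In particular, $O(m/(\alpha\varepsilon^2))$ queries suffice whatever the size of the graphs and the scale of the features. If the feasible set is a Euclidean ball and the model is defined on the ball of twice the radius, then $O(1/(\alpha\varepsilon^2))$ queries suffice in every dimension, and this is optimal for $m\ge1/\alpha$. With exponential weights, no bound independent of the graphs exists.

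## 1 Introduction

PageRank [15] scores the vertices of a graph by the stationary distribution of a random walk with restarts. In Supervised PageRank [21], the restart and transition weights are linear combinations of features. The coefficients are fitted to a set $Q$ of search queries, each with its own graph and with documents judged by assessors. Bogolubsky et al. [6] solve this problem by a two-level gradient-free method, and [7] adds a gradient-based one. Both methods compute a stationary distribution for every query at every iteration, so their complexity is proportional to $|Q|$. A Monte Carlo oracle for the same problem is studied in [19].

We ask how far the factor $|Q|$ can be reduced. Since labels are expensive, we count the queries that a method reads at all. This number bounds the arithmetic complexity from below. It also measures how much data is needed for the learned parameters to perform well on new queries.

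Two kinds of upper bounds were available.

- Sheffet, Mishra and Ieong [18] consider convex combinations of $m$ fixed stochastic matrices. A grid argument shows that $O(m\varepsilon^{-2}\ln\frac m{\alpha\varepsilon})$ examples suffice. In Supervised PageRank each vertex has its own normalizing sum, which depends on the parameters. The size of the grid then depends on the features or on the feasible set, and it can be infinite.
- The algebraic method of Goldberg and Jerrum [9] gives $O(m\varepsilon^{-2}\ln p)$ for graphs with $p$ vertices. Similar logarithms of the graph size appear in the tuning of graph-based learning algorithms [4]. Here $p$ is the huge hidden dimension of [6].

Generalization between the vertices of a single graph is a different question, studied in [1]. We know of no earlier lower bound on the number of queries for Supervised PageRank.

Our first contribution is the upper bound $O(m/(\alpha\varepsilon^2))$. It holds for linear weights on any graphs and any feasible set on which the walk is defined, and it contains no logarithms. Our second contribution is a matching lower bound for all methods that output a parameter vector. Thus the logarithmic dependence on $1/\alpha$ in [18] does not extend to this model: in the worst case, the number of queries is of order $m$ *times* the mean time between restarts. Our third contribution concerns the setting of Algorithm 2 in [6], where the solution is sought in a ball of radius $R$ and the model is defined on the ball of radius $2R$. There the dependence on $m$ disappears, while the factor $1/\alpha$ remains. Finally, we show that linearity matters. For exponential weights, as used in [3], the answer grows with the logarithm of the out-degree.

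Section 2 describes the model and Section 3 states the problem. Section 4 contains the main estimate for parametric random walks, and Section 5 applies it to learning. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the Appendix.

## 2 Model description

Let $\Gamma=(V,E)$ be a finite directed graph with a seed set $V^1\subset V$, and let $\varphi\in\mathbb R^m$. A seed $i$ has weight $w_i(\varphi)=\langle\varphi,\mathbf V_i\rangle$, and an edge $e$ has weight $w_e(\varphi)=\langle\varphi,\mathbf E_e\rangle$. The feature vectors may have entries of either sign. In [6], seeds and edges use disjoint blocks of coordinates. Our upper bounds do not need this restriction, and our lower bounds respect it.

We call the graph *admissible* on a set $\Phi\subset\mathbb R^m$ if, for every $\varphi\in\Phi$:

- all weights are nonnegative;
- the seed weights have a positive sum;
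- the edges leaving each vertex have a positive total weight.

Normalizing the weights gives a restart distribution $\pi^0(\varphi)$ and a stochastic matrix $P(\varphi)$. The scores are the solution of
$$\pi=\alpha\pi^0(\varphi)+(1-\alpha)P^T(\varphi)\pi,\qquad \alpha\in(0,1).$$

It is convenient to add a start vertex, joined to each seed $i$ by an edge of weight $w_i$. Let $X_0,X_1,\dots$ be the walk *without* restarts that begins at this vertex. For every function $g:V\to\mathbb R$,
$$\langle g,\pi(\varphi)\rangle=\sum_{T\ge1}\alpha(1-\alpha)^{T-1}\,\mathbb E_\varphi\, g(X_T).\tag{2.1}$$

## 3 Learning problem statement

A *query* $q$ consists of a graph admissible on $\Phi$ and at most $r$ judged pairs $(i,j)$. In each pair, $i$ is more relevant than $j$, and there is a margin $b_{ij}\in[0,1]$. The loss of the query and the objective are
$$\ell_q(\varphi)=\frac1r\sum_{(i,j)}\big([\pi_q(\varphi)]_j-[\pi_q(\varphi)]_i+b_{ij}\big)_+^2,\qquad f(\varphi)=\frac1{|Q|}\sum_{q\in Q}\ell_q(\varphi).$$
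This is the objective $\frac1{|Q|}\sum_q\|(A_q\pi_q+b_q)_+\|_2^2$ of [6], divided by $r$. Note that $0\le\ell_q\le4$.

A *method* knows $\Phi$, $\alpha$, $\varepsilon$ and $|Q|$. It reads queries one at a time, in any adaptive and randomized order, and outputs $\hat\varphi\in\Phi$. Its computations are not restricted. For a class of training sets, let $N(\varepsilon)$ be the least $k$ such that some method reads at most $k$ queries and achieves
$$\mathbb E f(\hat\varphi)-\inf_\Phi f\le\varepsilon$$
on every training set in the class. Throughout, $C$ and $c$ denote positive absolute constants, which we do not optimize.

Unlike Theorem 2 of [6], we do not assume local convexity. For linear weights, that assumption holds only where $f$ is locally constant. Indeed, $f(\lambda\varphi)=f(\varphi)$ for $\lambda>0$, so $\langle\nabla f(x),x\rangle=0$. If $f$ is convex in a neighbourhood of $x$, then for all $y$ near $x$ and a fixed $\lambda>1$ near $1$,
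$$f(y)-f(x)=f(\lambda y)-f(x)\ge\lambda\langle\nabla f(x),y-x\rangle .$$
This contradicts differentiability unless $\nabla f(x)=0$.

## 4 Rademacher averages of parametric random walks

In this section we consider $n$ graphs admissible on $\Phi$, with functions $g_i:V_i\to[-1,1]$ and walks $X^i$. Let $\sigma$ be uniform on $\{\pm1\}^n$.

Our main estimate rests on the following fact. Although $m$ walks make $m$ separate choices in one step, together these choices carry only $O(m)$ bits about $\varphi$, whatever the out-degrees.

**Lemma 1.** *Let $K\subset\mathbb R^m$ be compact. Take at most $m$ vertices in graphs with linear weights that are admissible on $K$. Let $P_\varphi$ be the joint law of independent transitions from these vertices. Then there is a strictly positive distribution $\nu$ on tuples of outgoing edges such that $P_\varphi\le4^m\nu$ for all $\varphi\in K$.*

The next lemma converts information into correlation. It is a variant of the inequality of Russo and Zou [16].

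**Lemma 2.** *Let $\Omega$ be independent of $\sigma$, and let $U$ be a square-integrable random vector in $\mathbb R^n$. Then*
$$\mathbb E\langle\sigma,U\rangle\le\sqrt{2\,I(\sigma;U\mid\Omega)\;\mathbb E\|U\|_2^2}.$$

**Theorem 1.** *For linear weights and every $T\ge1$,*
$$\mathbb E_\sigma\sup_{\varphi\in\Phi}\ \sum_{i=1}^n\sigma_i\,\mathbb E_\varphi\,g_i(X^i_T)\le C\sqrt{mTn}.$$

Let us describe the idea. We run the walks for all $\varphi$ on the same exponential clocks. The parameters that produce a given path then form a convex set. By Helly's theorem, all $n$ paths are determined by at most $m$ of them. By Lemma 1, those $m$ paths can be encoded in $O(mT)$ bits. A chaining argument removes the cost of saying which paths were used.

Several ingredients are borrowed. The coding of a race by its rank comes from Li and El Gamal [13] and Li and Anantharam [12]. The backwards analysis of a random sample is the sampling lemma of [8], and chaining with mutual information appears in [2]. Lemma 1 applies to products of linear forms a dimension bound on storable information that is known from [14].

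## 5 Solving the learning problem

The method is uniform subsampling.

> **Algorithm 1.** Learning from a subsample
>
> **Input:** feasible set $\Phi$, accuracy $\varepsilon$, sample size $n$.
>
> 1. Draw $q_1,\dots,q_n$ independently and uniformly from $Q$.
> 2. Put $f_n=\frac1n\sum_{i=1}^n\ell_{q_i}$.
>
> **Output:** a point $\hat\varphi\in\Phi$ with $f_n(\hat\varphi)\le\inf_\Phi f_n+\varepsilon/2$.

**Theorem 2.** *Let the weights be linear. Let $q_1,\dots,q_n$ be independent samples from any distribution on queries admissible on $\Phi$, and let $f=\mathbb E\,\ell_q$.*

*(a) If the graphs have at most $p$ vertices, $2\le p\le\infty$, then*
$$\mathbb E\sup_\Phi|f_n-f|\le C\sqrt{\frac{m\min\{1/\alpha,\ \ln p\}}n}.$$

*(b) If $\Phi=\{\varphi:\|\varphi-\varphi_0\|_2\le R\}$ and the graphs are admissible on the open ball of radius $2R$ around $\varphi_0$, then*
$$\mathbb E\sup_\Phi|f_n-f|\le\frac C{\sqrt{\alpha n}}.$$

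The expected error of Algorithm 1 is at most $\varepsilon/2+2\,\mathbb E\sup_\Phi|f_n-f|$. A method may also read all of $Q$. Hence, for $\varepsilon\le1$, the two cases give
$$N(\varepsilon)\le\min\Big\{|Q|,\ \frac{Cm\min\{1/\alpha,\ln p\}}{\varepsilon^2}\Big\}\qquad\text{and}\qquad N(\varepsilon)\le\min\Big\{|Q|,\ \frac C{\alpha\varepsilon^2}\Big\}.\tag{5.1}$$

We add two remarks. First, the estimates are uniform in $\varphi$. One subsample therefore serves as an inexact zero-order oracle on $\Phi$, in the sense of [6], for a whole run of any optimization method. Second, we make no claim about the cost of minimizing the nonconvex function $f_n$.

## 6 Lower bounds

With a squared loss, a lower bound of order $\varepsilon^{-2}$ has to exploit nonconvexity [11]. The next lemma isolates what we need: many near-minimizers that disagree on how to rank certain pairs.

Consider $2d$ queries $q_j^\pm$, $1\le j\le d$, with losses $\ell_j^\pm\in[0,1]$. Put
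$$\bar\ell=\frac1{2d}\sum_j(\ell_j^++\ell_j^-),\qquad D_j=\tfrac12(\ell_j^--\ell_j^+).$$
We call these queries a *$(d,\Delta,\varepsilon)$-family* if there are numbers $\Delta_j\ge0$ with $\sum_j\Delta_j\ge\Delta d$ and the following property. For every $\tau\in\{\pm1\}^d$, some $\varphi^\tau\in\Phi$ satisfies
$$\bar\ell(\varphi^\tau)\le\inf_\Phi\bar\ell+\varepsilon/2,\qquad \tau_jD_j(\varphi^\tau)\ge\Delta_j\quad\text{for all }j.$$

**Lemma 3.** *Let $\varepsilon\le\Delta/8$. Suppose that a class of queries contains a query with constant loss, and a $(d,\Delta,\varepsilon)$-family for every $d\le d_0$. Then, for training sets of size $|Q|$ from this class,*
$$N(\varepsilon)\ge\frac{\Delta^2}8\min\Big\{|Q|,\ \frac{\Delta^2d_0}{64\,\varepsilon^2}\Big\}.$$

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for linear weights, $m\ge3$, $\alpha\le1/2$, $\varepsilon\le\varepsilon_0$ and every $|Q|$. In both parts the hard queries have one seed, one judged pair and out-degrees at most two.*

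*(a) Let $\Phi=(0,\infty)^m$ and $p\ge16$. For nonnegative features and graphs with at most $p$ vertices,*
$$N(\varepsilon)\ge c\min\Big\{|Q|,\ \frac{m\min\{1/\alpha,\ln p\}}{\varepsilon^2}\Big\}.$$

*(b) Let $\Phi$ be the ball of radius $1/2$ around the all-ones vector. For features in $\{0,1\}$ and graphs with $O(\alpha^{-2})$ vertices,*
$$N(\varepsilon)\ge c\min\Big\{|Q|,\ \frac{\min\{m,1/\alpha\}}{\varepsilon^2}\Big\}.$$

Part (a) matches the first bound in (5.1) for all these values of $m$, $\alpha$, $p$, $\varepsilon$ and $|Q|$. The graphs of part (b) are admissible on the open ball of radius one, so (b) matches the second bound when $m\ge1/\alpha$.

In part (a), the walk performs a binary search on the logarithm of a parameter, in the spirit of bit extraction for neural networks [5]. The parameters used have a range doubly exponential in $\min\{1/\alpha,\ln p\}$.

A very large range is unavoidable there. With nonnegative features, changing every $\ln\varphi_j$ by at most $x\le1$ changes each transition probability by a factor between $e^{-2x}$ and $e^{2x}$. By (2.1), it moves $\pi$ by $O(x/\alpha)$ in the $1$-norm. So for $\Phi\subset[1,\Lambda]^m$, a grid argument gives $N(\varepsilon)=O\big(m\varepsilon^{-2}\ln(2+\frac{\ln\Lambda}{\alpha\varepsilon})\big)$. Part (b) shows that the factor $1/\alpha$ persists even when all features and parameters are bounded.

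The last theorem shows that independence of the graphs is a property of linear weights.

**Theorem 4.** *Replace the weights by $\exp\langle\varphi,\mathbf V_i\rangle$ and $\exp\langle\varphi,\mathbf E_e\rangle$, and let $\Phi=\mathbb R^m$. Consider graphs of any size in which the out-degrees and the number of seeds are at most $s\ge2$. For $m\ge3$, $\alpha\le1/2$ and $\varepsilon\le\varepsilon_0$,*
$$N(\varepsilon)=\Theta\Big(\min\Big\{|Q|,\ \frac{m\ln s}{\alpha\varepsilon^2}\Big\}\Big).$$

## 7 Conclusion

We found, up to absolute constants, the worst-case number of labelled queries needed to learn the parameters of Supervised PageRank. For linear weights, large graphs and large training sets, it is $m/(\alpha\varepsilon^2)$. In the ball setting of [6] with $m\ge1/\alpha$, it is $1/(\alpha\varepsilon^2)$. No method can read fewer queries in order of magnitude, and uniform subsampling attains both bounds. The lower bounds apply to methods that output one parameter vector and do not cover other predictors. It remains open to describe the complexity of an arbitrary fixed feasible set in geometric terms.

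## 8 Appendix

### 8.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Let there be $b\le m$ vertices. For a tuple $y=(e_1,\dots,e_b)$ of outgoing edges, $P_\varphi(y)$ equals $\prod_lw_{e_l}(\varphi)$ divided by a number that does not depend on $y$. The numerator is a homogeneous polynomial of degree $b$ in $\varphi$. Hence all the vectors $P_\varphi$ lie in one linear space of dimension at most
$$\binom{b+m-1}{m-1}\le2^{2m-1}.$$

For each $y$, choose $\varphi_y\in K$ maximizing $P_\varphi(y)$. The matrix with entries $P_{\varphi_y}(y')$ is stochastic, so its eigenvalues have modulus at most one. Its trace is therefore at most its rank, which gives
$$\sum_y\max_{\varphi\in K}P_\varphi(y)\le2^{2m-1}.$$
Normalize the function $y\mapsto\max_\varphi P_\varphi(y)$ to a distribution, and let $\nu$ be its average with the uniform distribution. ∎

**Lemma 2.** For every fixed $u$ and $\lambda>0$ we have $\mathbb E_\sigma\exp(\lambda\langle\sigma,u\rangle-\lambda^2\|u\|_2^2/2)\le1$. Conditionally on $\Omega$, apply the Donsker–Varadhan inequality to the joint law of $(\sigma,U)$ and the product of its marginals. Averaging over $\Omega$ gives
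$$\lambda\,\mathbb E\langle\sigma,U\rangle\le I(\sigma;U\mid\Omega)+\tfrac{\lambda^2}2\,\mathbb E\|U\|_2^2.$$
It remains to optimize over $\lambda$. ∎

### 8.2 Proof of Theorem 1

Fix an arbitrary point $\varphi_\sigma\in\Phi$ for each $\sigma$. It suffices to bound $\mathbb E\sum_i\sigma_i\,\mathbb E_{\varphi_\sigma}g_i(X_T^i)$. Let $K$ be the convex hull of these $2^n$ points. It is compact, and all the graphs are admissible on it.

**Step 1: common clocks.** Take independent standard exponential variables $Z_{i,t,e}$, independent of $\sigma$, for $i\le n$, $t\le T$ and each edge $e$ of graph $i$. Under $\varphi$, let walk $i$ at step $t$ take the outgoing edge that maximizes $w_e(\varphi)/Z_{i,t,e}$, with ties broken in a fixed order. For fixed $\varphi$, ties have probability zero and the walk has the correct law.

Let $Y_i(\varphi)$ be the value of $g_i$ at the endpoint of walk $i$, and put $Y=(Y_i(\varphi_\sigma))_{i\le n}$. We must bound $\mathbb E\langle\sigma,Y\rangle$.

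Let $\zeta$ be the minimum of $1$ and of all gaps by which the chosen ratio exceeds a competing ratio. The minimum runs over all walks, all steps and all $2^n$ points $\varphi_\sigma$. Then $\zeta$ depends only on the clocks and is almost surely positive.

Let $K_i$ be the set of $\varphi\in K$ under which walk $i$ follows the same path as under $\varphi_\sigma$, with all gaps at least $\zeta$. This set is defined by non-strict linear inequalities, so it is compact and convex. It contains $\varphi_\sigma$, and it is determined by the clocks and that path.

**Step 2: small bases.** For $S\subset\{1,\dots,n\}$, let $x(S)$ be the point of least Euclidean norm in $K\cap\bigcap_{i\in S}K_i$. We claim that $x(S)=x(B)$ for some $B\subset S$ with $|B|\le m$.

If $S=\emptyset$ or $x(S)=0$, take $B=\emptyset$. Otherwise, the sets $K_i$, $i\in S$, and the open ball of radius $\|x(S)\|_2$ around the origin have no common point. By Helly's theorem, some $m+1$ or fewer of them have no common point. The ball must be one of these, since every $K_i$ contains $\varphi_\sigma$. The remaining ones define $B$. Then $\|x(B)\|_2\ge\|x(S)\|_2$, and uniqueness of the minimizer gives $x(B)=x(S)$. We call $B$ a *basis* of $S$.

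Draw $i_1,i_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of everything else. Put
$$S_k=\{i_1,\dots,i_{m2^k}\},\qquad Y^k=\big(Y_i(x(S_k))\big)_{i\le n},\qquad k\ge0.$$

Consider the first $m2^k+1$ draws. Call a position $l$ *violating* if the point $x(\cdot)$ computed from the other draws is not in $K_{i_l}$. Fix a basis of all these draws, and one position for each of its elements. Deleting any other position leaves $x(\cdot)$ unchanged, so at most $m$ positions are violating.

By exchangeability, the last position is violating with probability at most $2^{-k}$. Hence $Y^k$ and $Y$ differ in at most $n2^{-k}$ coordinates on average, and
$$\mathbb E\|Y^k-Y\|_2^2\le4n2^{-k}.\tag{8.1}$$

**Step 3: encoding $m$ paths.** Fix $\varphi\in K$ and a set $B$ of at most $m$ walks. For each tuple of positions of these walks, fix a distribution $\nu$ from Lemma 1. Reveal the transitions in order of time and, within one time step, in order of the walk index.

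At a given stage, take the distribution $\nu$ for the positions at the start of the time step, and condition it on the transitions already revealed in this step. Its marginal $\nu'$ on the edges available to the current walk is strictly positive. Sort these edges by increasing $Z_e/\nu'(e)$, and let $J$ be the rank of the edge actually taken. The clocks and the sequence of ranks determine the paths, with no knowledge of $\varphi$.

Let $P$ be the transition law at this stage, and put $\varrho(e)=P(e)/\nu'(e)$. The clocks of this stage are independent of the past. Given that $e$ is taken, $\theta=Z_e/P(e)$ is standard exponential. Given also $\theta$, each $Z_{e'}-\theta P(e')$ with $e'\ne e$ is standard exponential. Thus $e'$ is ranked before $e$ with probability at most $\nu'(e')\,\theta\varrho(e)$. Summing over $e'$ and averaging over $\theta$, we get
$$\mathbb E[J\mid\text{past},e]\le1+\varrho(e).$$
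Consequently,
$$\mathbb E[J/\varrho\mid\text{past}]\le\sum_e\big(\nu'(e)+P(e)\big)=2.$$

There are at most $mT$ stages, so the product of all the ratios $J/\varrho$ has mean at most $2^{mT}$. Within one time step, the product of the factors $\varrho$ equals $P_\varphi/\nu$ at the tuple taken, which is at most $4^m$. Writing $\Pi_B$ for the product of all the ranks, we obtain
$$\mathbb E\,\Pi_B\le8^{mT}.\tag{8.2}$$

**Step 4: entropy.** Let $\Omega$ consist of the clocks and the draws. Given $\Omega$, the vector $Y^k$ is determined by a basis $B$ of $S_k$ together with its sequence of ranks under $\varphi_\sigma$. The number of subsets of $S_k$ with at most $m$ elements is at most $M_k=(e2^k)^m$.

Give a pair (subset, rank sequence) the weight $M_k^{-1}\prod_l(2J_l^2)^{-1}$. These weights sum to at most one, because $\sum_{j\ge1}(2j^2)^{-1}<1$. By Gibbs' inequality,
$$H(Y^k\mid\Omega)\le\ln M_k+mT\ln2+2\,\mathbb E\max_B\ln\Pi_B,$$
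where the maximum is over all those subsets.

The clocks are independent of $\sigma$ and of the draws. So (8.2) and Jensen's inequality give $\mathbb E\max_B\ln\Pi_B\le\ln M_k+mT\ln8$. Therefore
$$H(Y^k\mid\Omega)\le3\ln M_k+7mT\ln2\le8m(T+k).\tag{8.3}$$

**Step 5: chaining.** By (8.1), $Y^k\to Y$ in mean square, and $\mathbb E\|Y^{k+1}-Y^k\|_2^2\le16n2^{-k}$. By (8.3), the increment $Y^{k+1}-Y^k$ has conditional entropy at most $16mT(k+2)$. Apply Lemma 2 to $Y^0$ and to each increment:
$$\mathbb E\langle\sigma,Y\rangle\le4\sqrt{mTn}+\sum_{k\ge0}\sqrt{512\,mTn\,(k+2)2^{-k}}\le C\sqrt{mTn}.\qquad∎$$

### 8.3 Proof of Theorem 2

We use two standard inequalities [17, Chapter 26].

- *Symmetrization:* $\mathbb E\sup_\Phi\pm(f_n-f)\le\frac2n\,\mathbb E\sup_\Phi\sum_i\sigma_i\ell_{q_i}$.
- *Contraction:* composing each coordinate with an $L$-Lipschitz function multiplies such a Rademacher average by at most $L$.

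For any fixed $\varphi'\in\Phi$,
$$\sup|f_n-f|\le|f_n(\varphi')-f(\varphi')|+\sup(f_n-f)+\sup(f-f_n),$$
and the first term has mean at most $2/\sqrt n$. Each loss is an average of $r$ terms, after padding with zeros. Each term is a $4$-Lipschitz function of a difference of two scores. It therefore suffices to bound
$$\mathcal R=\mathbb E_\sigma\sup_\Phi\sum_i\sigma_i\langle g_i,\pi_{q_i}(\varphi)\rangle$$
for fixed queries and arbitrary $g_i$ with values in $[-1,1]$.

**Part (a).** By (2.1), Theorem 1 and Jensen's inequality,
$$\mathcal R\le C\sqrt{mn}\sum_{T\ge1}\alpha(1-\alpha)^{T-1}\sqrt T\le C\sqrt{mn/\alpha}.$$

The bound with $\ln p$ is standard. Let $W$ be the matrix of edge weights and $D$ the diagonal matrix of its row sums. Let $w^0$ be the vector of seed weights, with sum $c_0$. Then
$$\pi=\alpha D\big(D-(1-\alpha)W^T\big)^{-1}w^0/c_0.$$
By Cramer's rule, $\langle g,\pi\rangle$ is a ratio of two polynomials in $\varphi$ of degree at most $p+1$, with a positive denominator. Comparing it with a threshold is thus a sign test of one such polynomial.

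By [9], a class defined by one polynomial inequality of degree at most $p+1$ in $m$ parameters has VC dimension at most $2m\log_2(8e(p+1))$. Functions with values in $[-1,1]$ whose subgraphs have VC dimension at most $v$ satisfy $\mathcal R\le C\sqrt{vn}$ [20, Sections 2.2 and 2.6]. This proves (a).

**Part (b).** Put $x=(\varphi-\varphi_0)/(2R)$, so that $\|x\|_2\le1/2$ on $\Phi$. We need one more lemma. Gaussian perturbation of the parameter is familiar from [10]. Here we also invert the smoothing, so that it introduces no bias.

**Lemma 4.** *Consider $n$ experiments, each with $T$ rounds and finitely many outcomes. Suppose that, given the past, every outcome has probability $\beta+\langle a,x\rangle$ with $\|a\|_2\le\beta$, where $\beta$ and $a$ depend on the past and on the outcome. Let $Y_i$ be a function of the outcomes of experiment $i$, with $\mathbb E_xY_i^2\le\kappa$ whenever $\|x\|_2\le1/2$. Then*
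$$\mathbb E_\sigma\sup_{\|x\|_2\le1/2}\sum_i\sigma_i\,\mathbb E_xY_i\le\sqrt{2\kappa Tn}.$$

*Proof.* Consider one experiment, discard the outcomes with $\beta=0$, and fix $\|x\|_2\le1/2$. The function $u(x)=\mathbb E_xY$ is a polynomial. Let $\xi_t=a/(\beta+\langle a,x\rangle)$, evaluated at the outcome of round $t$. Over the outcomes of one round, $\sum a=0$ and $\sum\beta=1$. Hence
$$\mathbb E_x[\xi_t\mid\text{past}]=0,\qquad\mathbb E_x[\|\xi_t\|_2^2\mid\text{past}]\le\sum\frac{\beta^2}{\beta/2}=2.$$

We have $u(x+v)=\mathbb E_x\big[Y\prod_t(1+\langle\xi_t,v\rangle)\big]$. So $\nabla^ku(x)$ is $k!$ times the symmetrization of $\mathbb E_x[YA_k^T]$, where
$$A_k^t=\sum_{t_1<\dots<t_k\le t}\xi_{t_1}\otimes\dots\otimes\xi_{t_k},\qquad A_0^t=1.$$
In the recursion $A_k^t=A_k^{t-1}+A_{k-1}^{t-1}\otimes\xi_t$, the two terms are orthogonal in mean square. By induction, $\mathbb E_x\|A_k^T\|_F^2\le\binom Tk2^k$ in the Frobenius norm. The Cauchy–Schwarz inequality gives
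$$\|\nabla^ku(x)\|_F^2\le(k!)^2\,\kappa\binom Tk2^k\le k!\,\kappa\,(2T)^k.$$

Let $\mu^2=1/(4T)$, and let $G$ be a standard Gaussian vector in $\mathbb R^m$. Define the polynomial $\tilde u=\exp(-\frac{\mu^2}2\nabla^2)u$, where $\nabla^2$ in this formula is the Laplacian. It satisfies $\mathbb E\,\tilde u(y+\mu G)=u(y)$ for all $y$. Its Hermite expansion gives
$$\mathbb E\,\tilde u(x+\mu G)^2=\sum_k\frac{\mu^{2k}}{k!}\|\nabla^ku(x)\|_F^2\le\kappa\sum_k2^{-k}=2\kappa.$$

Now let $x_\sigma$ attain the supremum, and put $U=(\tilde u_i(x_\sigma+\mu G))_{i\le n}$. The quantity to be bounded equals $\mathbb E\langle\sigma,U\rangle$. We have $\mathbb E\|U\|_2^2\le2\kappa n$. Comparison with the law of $\mu G$ gives $I(\sigma;U)\le\mathbb E\|x_\sigma\|_2^2/(2\mu^2)\le T/2$. Lemma 2 completes the proof. ∎

To apply the lemma, rescale the weights leaving each vertex so that they sum to one at $x=0$. They have the form $w_e=\beta_e+\langle a_e,x\rangle$. Nonnegativity on the open unit ball gives $\|a_e\|_2\le\beta_e$.

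Run the following experiment from the start vertex. In each round:

- move along $e$ and stop, with probability $\alpha w_e/2$;
- move along $e$ and continue, with probability $(1-\alpha)w_e/2$;
- stay in place, with probability $1-\frac12\sum_ew_e=\frac12-\frac12\langle\sum_ea_e,x\rangle$.

After the experiment stops, each round has a single outcome. All these probabilities have the form required by Lemma 4. By (2.1), the final vertex has law $\pi(\varphi)$.

On $\Phi$ we have $\sum_ew_e\ge1/2$, so each round stops the experiment with probability at least $\alpha/4$. Put $L=\lceil4/\alpha\rceil$. Let $Y^{(j)}$ be the value of $g$ at the final vertex if the stopping round lies in $((j-1)L,jL]$, and zero otherwise. Then $\langle g,\pi\rangle=\sum_{j\ge1}\mathbb E_xY^{(j)}$. Lemma 4 applies to $Y^{(j)}$ with $T=jL$ and $\kappa=e^{1-j}$. Thus
$$\mathcal R\le\sum_{j\ge1}\sqrt{2e^{1-j}jLn}\le C\sqrt{n/\alpha}.\qquad∎$$

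### 8.4 Proof of Lemma 3

Put
$$d=\min\{d_0,|Q|\},\qquad t=\Big\lfloor\min\Big\{\frac{|Q|}d,\ \frac{\Delta^2}{64\varepsilon^2}\Big\}\Big\rfloor\ge1.$$
Draw independent uniform signs $\sigma_{jl}$ for $j\le d$ and $l\le t$. For each $(j,l)$, place $\lfloor|Q|/(dt)\rfloor$ copies of $q_j^{\sigma_{jl}}$ at fixed positions of $Q$. Fill the remaining positions with the constant query. With $\Sigma_j=\sum_l\sigma_{jl}$, the objective is, up to a nonrandom additive constant,
$$f=\omega\Big(\bar\ell-\frac1{dt}\sum_j\Sigma_jD_j\Big),\qquad\tfrac12\le\omega\le1.$$

The second and fourth moments of $\Sigma_j$ give $\mathbb E|\Sigma_j|\ge\sqrt{t/3}$. Evaluating $f$ at $\varphi^\tau$, with $\tau_j$ the sign of $\Sigma_j$, we obtain
$$\mathbb E\inf f\le\omega\Big(\inf\bar\ell+\frac\varepsilon2-\frac\Delta{\sqrt{3t}}\Big).$$

A method that reads at most $k$ queries learns at most $k$ signs. Let $k_j$ be the number of signs that it learns in group $j$, and let $\Sigma_j'$ be their sum. Each newly read sign is uniform given the past, so $\mathbb E(\Sigma_j')^2=\mathbb Ek_j$. The unread signs have mean zero given everything the method has seen. Since $|D_j|\le1/2$,
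$$\mathbb E\sum_j\Sigma_jD_j(\hat\varphi)=\mathbb E\sum_j\Sigma'_jD_j(\hat\varphi)\le\tfrac12\sum_j\sqrt{\mathbb Ek_j}\le\tfrac12\sqrt{dk}.$$

Suppose that $k\le\Delta^2dt/4$. Using $\varepsilon\le\Delta/(8\sqrt t)$, we find
$$\mathbb E\big[f(\hat\varphi)-\inf f\big]\ge\frac\Delta{2\sqrt t}\Big(\frac1{\sqrt3}-\frac1{16}-\frac14\Big)>\frac\Delta{8\sqrt t}\ge\varepsilon.$$
So the method fails for some choice of the signs, and $N(\varepsilon)>\Delta^2dt/4$. Finally, $dt\ge\frac12\min\{|Q|,\Delta^2d_0/(64\varepsilon^2)\}$. ∎

### 8.5 Proof of Theorem 3

All our graphs share one form. There is a single seed, of weight $\varphi_1$, with no incoming edges. There are two vertices with loops, called *good* and *bad*. Every path from the seed first reaches one of them after exactly $T$ edges. An edge that is the only one leaving its vertex has weight $\varphi_2$.

The seed has score $\alpha$. The bad vertex has score $\gamma\Pr(\text{bad})$, where $\gamma=(1-\alpha)^T$ and $\Pr(\text{bad})$ is the probability that the walk without restarts ends there. We judge the seed more relevant than the bad vertex, with margin $\alpha$. The loss is then
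$$\gamma^2\Pr(\text{bad})^2.\tag{8.4}$$
A graph whose out-degrees all equal one supplies the constant query for Lemma 3. We also use that $(1-\alpha)^{1/\alpha}\ge1/4$ for $\alpha\le1/2$.

**Part (a).** Put
$$h=\min\{\lfloor1/\alpha\rfloor,\ \lfloor\log_2p\rfloor-3\},\qquad d_0=(m-2)h,\qquad\Lambda=4h^2/\varepsilon.$$
For a coordinate $i\in\{3,\dots,m\}$, build a complete binary search tree with leaves $0,\dots,2^h-1$. Consider the vertex that separates the leaves below $z$ from the leaves at least $z$. Its edge to the upper child has weight $\varphi_i$, and its edge to the lower child has weight $\Lambda^z\varphi_2$.

If $\varphi_i/\varphi_2=\Lambda^{y+1/2}$ for a leaf $y$, each comparison errs with probability at most $\Lambda^{-1/2}$. The walk then reaches $y$ with probability at least $1-h\Lambda^{-1/2}=1-\sqrt\varepsilon/2$.

An index $j$ consists of a coordinate $i$ and one of the $h$ binary digits. A leaf *agrees* with $+$ if this digit is one, and with $-$ otherwise. The query $q_j^\sigma$ uses two copies of the tree, and its seed is the root of the first copy.

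- In the first copy, leaves that agree with $\sigma$ point to the root of the second copy. The other leaves point to the start of a path with $h+1$ vertices, whose last vertex points to *bad*.
- In the second copy, leaves that agree with $\sigma$ point to *good*, and the others point to *bad*.

The graph has $2^{h+2}+h+1\le p$ vertices. Here $T=2h+2$, so $\gamma\ge1/64$.

Let $\theta_j(\varphi)$ be the probability that one search ends at a leaf that agrees with $+$. By (8.4),
$$\ell_j^+=\gamma^2(1-\theta_j^2)^2,\qquad\ell_j^-=\gamma^2\big(1-(1-\theta_j)^2\big)^2.$$
With $v_j=2\theta_j-1$, direct expansion gives, for every $\varphi\in\Phi$,
$$\ell_j^++\ell_j^-=\gamma^2\big(1+2\theta_j^2(1-\theta_j)^2\big),\qquad D_j=\tfrac14\gamma^2v_j(3-v_j^2).$$
In particular, $\inf\bar\ell\ge\gamma^2/2$.

Take any $d\le d_0$ indices and any signs $\tau_j$. For each coordinate $i$, choose a leaf $y_i$ whose digits agree with these signs. Set $\varphi^\tau_1=\varphi^\tau_2=1$ and $\varphi_i^\tau=\Lambda^{y_i+1/2}$. At this point, $\tau_jv_j\ge1-\sqrt\varepsilon\ge1/2$ and $\theta_j(1-\theta_j)\le\sqrt\varepsilon/2$. Hence
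$$\bar\ell(\varphi^\tau)\le\gamma^2/2+\varepsilon/4,\qquad\tau_jD_j(\varphi^\tau)\ge\gamma^2/4.$$
We have a $(d,2^{-14},\varepsilon)$-family. Since $d_0\ge c\,m\min\{1/\alpha,\ln p\}$, Lemma 3 proves (a).

**Part (b).** Put
$$d_0=\min\Big\{\Big\lfloor\frac{m-1}2\Big\rfloor,\ \max\Big\{1,\Big\lfloor\frac1{320\alpha}\Big\rfloor\Big\}\Big\}.$$
For $d\le d_0$, let $k=320d$ and $t_0=(8d)^{-1/2}$.

In the query $q_j^+$, the walk makes $k$ steps of size $\pm1$, with weights $\varphi_{2j}$ for $+1$ and $\varphi_{2j+1}$ for $-1$. A vertex records the time and the current sum. From the last layer the walk moves to *bad* if the sum is less than $kt_0/2$, and to *good* otherwise. In $q_j^-$ the two weights are exchanged.

The graph has $O(k^2)=O(\alpha^{-2})$ vertices, and $T=k+1$. Thus $\gamma\ge1/8$ if $\alpha\le1/320$, and $\gamma\ge2^{-321}$ otherwise.

Put $t_j=(\varphi_{2j}-\varphi_{2j+1})/(\varphi_{2j}+\varphi_{2j+1})$, the mean of one step in $q_j^+$. By (8.4), $\ell_j^\pm=F(\pm t_j)$ for a nonincreasing function $F$ with values in $[0,\gamma^2]$. By Chebyshev's inequality, the average of the $k$ steps deviates from its mean by $t_0/2$ or more with probability at most $4/(kt_0^2)=1/10$. Hence
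$$F(0)\ge0.81\gamma^2,\qquad F(t_0)\le0.01\gamma^2.$$

Consider the point with $\varphi_{2j}=1+t_0$ and $\varphi_{2j+1}=1-t_0$ for $j\le d$, and all other coordinates equal to one. It lies in $\Phi$, and there $\bar\ell\le0.505\gamma^2$. Let $\varphi^\circ$ minimize $\bar\ell$ on $\Phi$, and put $s_j=|t_j(\varphi^\circ)|$. Define
$$\Delta_j=\tfrac12\big(F(-s_j)-F(s_j)\big)\ge0.$$
Since $F(-s_j)\ge F(0)$, we have $\Delta_j\ge F(0)-\frac12(F(s_j)+F(-s_j))$. Averaging over $j$ gives
$$\frac1d\sum_j\Delta_j\ge F(0)-\bar\ell(\varphi^\circ)\ge0.3\gamma^2.$$

Exchanging the coordinates $2j$ and $2j+1$ preserves $\Phi$ and $\bar\ell$. It changes the sign of $D_j$ and leaves the other $D_l$ unchanged. So for every $\tau$, some minimizer $\varphi^\tau$ of $\bar\ell$ has $\tau_jD_j(\varphi^\tau)=\Delta_j$ for all $j$. We have a $(d,0.3\gamma^2,\varepsilon)$-family. Since $d_0\ge c\min\{m,1/\alpha\}$, Lemma 3 proves (b). ∎

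### 8.6 Proof of Theorem 4

*Upper bound.* In Section 8.2, the chosen edge now maximizes $\langle\varphi,\mathbf E_e\rangle-\ln Z_{i,t,e}$. Measure the gaps between these affine functions. The sets $K_i$ are again compact and convex, so Steps 1 and 2 carry over.

The paths of at most $m$ walks take at most $s^{mT}$ joint values. In place of Steps 3 and 4, this gives directly
$$H(Y^k\mid\Omega)\le\ln M_k+mT\ln s\le Cm(T+k)\ln s.$$
Step 5 then yields the bound $C\sqrt{mTn\ln s}$. Equation (2.1) and the reduction in Section 8.3 complete the proof.

*Lower bound.* Let $s'=2^{\lfloor\log_2s\rfloor}$ and $h=\lfloor1/\alpha\rfloor$. In the proof of Theorem 3(a), use a complete $s'$-ary search tree of depth $h$. Its leaves have $h\log_2s'$ binary digits, so we take $d_0=(m-2)h\log_2s'$.

Suppose that the integer thresholds $z_1<\dots<z_{s'-1}$ separate the leaves of the children of a vertex. Give the edge to child $a\in\{0,\dots,s'-1\}$ the weight
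$$\exp\big(\Lambda\,(a\varphi_i-(z_1+\dots+z_a)\varphi_2)\big).$$
Let $\varphi_2=1$ and $\varphi_i=y+1/2$, where $y$ is a leaf below this vertex. The exponent of the child containing $y$ exceeds every other exponent by at least $\Lambda/2$. For large $\Lambda$, the search therefore reaches $y$ with probability at least $1-\sqrt\varepsilon/2$.

The rest of that proof uses only this property and the depth of the tree. Lemma 3 now applies with $\Delta=2^{-14}$ and $d_0\ge c\,m\ln s/\alpha$. ∎
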